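# The Limits of Clifford Training in Quantum Error Mitigation: A Trichotomy over Angle Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based quantum error mitigation fits an estimator on Clifford circuits and applies it to non-Clifford ones. For independent, uniform rotation angles, Chen et al. showed that $O(\ln N/\varepsilon^2)$ Clifford circuits suffice to learn the best $\ell_1$-bounded linear combination of $N$ neighbor circuits. We determine how far this scalability extends.

Suppose the angles form $m$ independent, identically distributed blocks of fixed size, and the noise is angle-independent and includes a fixed amount of dephasing on every rotation. At a fixed, sufficiently small error, the worst-case cost of Clifford training falls into one of three regimes: $O(\ln N)$ independently of $m$, polynomial in $m$, or exponential in $m$. An explicit convex criterion decides which. The first regime does not need a 2-design, and we reach it by training on correlated pairs of Clifford circuits. Sharing a uniform angle among two or three gates gives the polynomial regime, and sharing it among four gives the exponential one.

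The general lower bounds use nonlocal noise. For four shared gates we also prove a bound $\exp(\Omega(m/\ln m))$ under weak local depolarizing gate noise, with a single-qubit observable.

## 1 Introduction

Quantum error mitigation (QEM) estimates ideal expectation values by combining the outputs of noisy circuits [1]. The right combination depends on the noise, which is rarely known well. Learning-based methods infer it from training circuits that have the layout of the target but consist entirely or mostly of Clifford gates, so that their ideal outputs can be computed [2, 3]. These methods succeed only if what is learned on Clifford circuits carries over to the target.

The scalable guarantees for this transfer rest on matching second moments. Wang et al. [4] used this idea for Haar-random single-qubit gates. In their neighbor-informed learning (NIL) framework, Chen et al. [5] observed that the four Clifford angles form a 2-design for a uniform Pauli rotation, and deduced that logarithmically many training circuits suffice. In a study of trainability, Heyraud et al. [6] gave a condition under which an even angle distribution has Clifford second moments. Beyond that condition, their method has exponential cost. For a fixed target, Pérez-Guijarro et al. [7] proved an error bound whose prefactor grows exponentially with the number of replaced rotations.

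In applications, the angles are seldom independent and uniform. They concentrate during optimization, and QAOA, Trotter and coupled-cluster circuits use one parameter in several gates. Indeed, the simulations in [5] untie the parameters of the Hamiltonian variational ansatz. This raises the following question: *For which angle distributions can any learner train scalably on Clifford circuits, and what is the cost for the others?*

We answer this question for independent, identically distributed blocks of angles, under angle-independent noise that includes some dephasing on each rotation. The answer is governed by the position of the *first* moment relative to the polytope of Clifford rotations. At a fixed small error, the worst-case cost is independent of circuit size inside the polytope and exponential outside it. On the boundary it is polynomial, unless a simple support condition makes it size-independent again. The size-independent regime includes independent Gaussian angles of any fixed width centered at a Clifford angle, whereas second-moment matching requires a width of at least about $1.10$.

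We also show that exponential cost does not depend on exotic noise. Four gates sharing a non-Clifford angle suffice to build a circuit that corrects its own errors, while every Clifford version of it forgets its input. Under local depolarizing noise, one error rate then affects the target at first order and is almost invisible in training. Known exponential lower bounds for QEM [7, 8, 9] arise because noise destroys the target's signal. In our examples that signal has constant size, and the whole cost lies in training.

## 2 Clifford Training with General Angle Distributions

**General framework.** Fix $k\ge1$ and a distribution $\mu$ on $k$-tuples of angles. An *ansatz with $m$ blocks* acts on $|0\cdots0\rangle$ with fixed Clifford gates and $km$ single-qubit Pauli rotations $R_P(\theta)=e^{-i\theta P/2}$. The rotations are divided into $m$ blocks of size $k$, whose members may lie anywhere in the circuit. The angle tuples of the blocks are drawn independently from $\mu$. We write $\mathbb E_\mu$ for the average over one block or over all of them.

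Let $y(\boldsymbol\theta)$ be the ideal expectation value of an observable $O$ with $\|O\|\le1$. Let $x_1(\boldsymbol\theta),\dots,x_N(\boldsymbol\theta)$ be its expectation values on $N$ noisy neighbor circuits. As in [5], the estimator is linear, with mean squared error

$$
R(\mathbf c)=\mathbb E_\mu\Big(\sum_j c_jx_j-y\Big)^2,\qquad \|\mathbf c\|_1\le\gamma .
$$

Its *excess error* is $R(\mathbf c)$ minus the minimum of $R$ on this ball. Throughout, $\gamma\ge2$ and $0<\varepsilon\le1$. Using $N_s$ shots per neighbor on the target adds at most $\gamma^2/N_s$ to the error.

**Noise model.** Each neighbor contains every rotation once. All its other operations, including inserted gates and noise, are arbitrary channels that do not depend on the angles.

We assume a *noise floor* $p\in(0,1/2]$: each $R_P(\theta)$ is directly followed by the channel $\rho\mapsto(1-p/2)\rho+(p/2)P\rho P$. Depolarizing noise of rate $2p$, which shrinks the Bloch vector by $1-2p$, is this channel followed by a Pauli channel, so it qualifies.

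**Training cost.** Let $\Gamma=\{0,\pi/2,\pi,3\pi/2\}^k$. A *Clifford learner* knows the ansatz, the inserted gates, $\mu$ and $p$, but not the rest of the noise. In each *round* it adaptively chooses $\mathbf s\in\Gamma^m$ and receives one measurement outcome of $O$ from each neighbor at these angles. Circuits may be repeated, and classical computation is free.

Let $T_\mu(m,N,\varepsilon)$ be the least number of rounds that guarantees excess error at most $\varepsilon$ with probability at least $2/3$. The guarantee must hold for every ansatz with $m$ blocks, every choice of at most $N$ neighbors, and every admissible noise.

**Three types of distribution.** Let $V$ be the real span of the products $\prod_{a=1}^kf_a(\theta_a)$ with $f_a\in\{1,\cos,\sin\}$. The functions $y$ and $x_j$ belong to $V^{\otimes m}$. Call $\ell\in V$ a *witness* if $\ell\ge0$ on $\Gamma$.

**Definition 1.** The distribution $\mu$ is

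- *exterior* if some witness has $\mathbb E_\mu\ell<0$;
- *critical* if it is not exterior and some witness has $\mathbb E_\mu\ell=0<\mathbb E_\mu\ell^2$;
- *regular* otherwise.

By convex separation, $\mu$ is not exterior exactly when some distribution $\nu$ on $\Gamma$ satisfies $\mathbb E_\nu f=\mathbb E_\mu f$ for all $f\in V$. In other words, the Clifford angles carry a weighted 1-design for $\mu$.

**Paired training method.** Sampling from $\nu$ need not reproduce $R$. For instance, $\cos\theta\sin\theta$ vanishes at every Clifford angle but can have a nonzero mean under $\mu$.

We therefore draw *two* Clifford circuits and multiply an outcome of the first by an outcome of the second. The pair is sampled, with signs if necessary, so that its cross-covariance in each block is $t$ times the covariance of $\mu$. This is possible for small $t$, and we then extrapolate to $t=1$. Appendix A gives the procedure.

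## 3 Mathematical Characterizations of the Training Cost

**The trichotomy.** The three types of distribution have different training costs.

**Theorem 1.** *In the model of Section 2, every $\mu$ has constants $C,\kappa>0$, depending only on $\mu$, for which the following hold with $h=Cp^{-k}$.*

*(a) If $\mu$ is regular, then for all $m$,*
$$T_\mu\le(\gamma/\varepsilon)^{h}\ln(2N).$$

*(b) If $\mu$ is critical, then for $\varepsilon\le\kappa$ and $m\ge m_0(\mu,\varepsilon)$,*
$$m^{\kappa\ln(1/\varepsilon)}\le T_\mu\le(2m)^{h\ln(\gamma/\varepsilon)}\ln(2N).$$

*(c) If $\mu$ is exterior, then for $\varepsilon\le10^{-4}$ and $m\ge m_0(\mu)$,*
$$e^{\kappa m}\le T_\mu\le e^{Cm}\gamma^4\varepsilon^{-2}\ln(2N).$$

*The lower bounds hold already for $N=1$, and use nonlocal noise.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Necessity of the noise floor.** The guarantee of [5] needs no noise floor and scales as $\varepsilon^{-2}$. Neither feature extends to all regular distributions.

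**Proposition 2.** *Let $k=1$ and let $\mu$ be uniform on $\{\pi/4,5\pi/4\}$, which is regular. For $\varepsilon<1/324$,*
$$T_\mu\ge\min\big\{2^m,\ \tfrac12(324\,\varepsilon)^{-1/(12p)}\big\}.$$
*Without a noise floor, $T_\mu\ge2^m$.*

Thus, for $k=1$, the order $1/p$ of the exponent in Theorem 1(a) cannot be improved in general. The proof is in Appendix B.

**Limitation under local depolarizing noise.** In the next result, every gate, including explicit identity gates, is followed by single-qubit depolarizing noise on each of its qubits. A qubit is noiseless until its first gate.

**Theorem 3.** *Let $k\ge4$, and let all gates in a block share one angle whose distribution is not supported on multiples of $\pi/2$. There is $p_0>0$, and for each $p\in(0,p_0]$ a constant $\kappa>0$, such that for all large $m$ there is an ansatz with $m$ blocks and the following properties.*

1. *The observable is $Z$ on one qubit, and the only neighbor is the circuit itself.*
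2. *Every depolarizing rate is $p$, except that the rate of the first gate is either $p$ or $2p$.*
3. *Achieving excess error $p^2/10$ with probability $2/3$ in both cases requires at least $\exp(\kappa m/\ln m)$ rounds.*

*The bound holds even if, in each round, the learner may replace any gates by Clifford gates on the same qubits, set up to $\kappa m/\ln m$ rotations to arbitrary angles, and keep the entire output state. It also holds if all rotations in the target share a single angle that is almost surely not a multiple of $\pi/2$.*

The proof is in Appendix C. The theorem covers the near-Clifford training circuits of Clifford data regression [2]. Taking a fixed angle, it also shows that polynomial-size Clifford training cannot guarantee near-optimal coefficients for a prescribed target. This limits any passage from average-case to worst-case guarantees, a question raised in [5].

## 4 Examples and Comparison

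**Independent angles.** For $k=1$, the points $(\cos s,\sin s)$ with $s\in\Gamma$ are the vertices of a square. Put $M=|\mathbb E\cos\theta|+|\mathbb E\sin\theta|$.

- If $M<1$, we can choose $\nu$ with full support. A witness of mean zero then vanishes identically, so $\mu$ is regular.
- If $M>1$, one of the witnesses $1\pm\cos\theta\pm\sin\theta$ has negative mean, so $\mu$ is exterior.
- If $M=1$, one of these witnesses has mean zero, and it vanishes only at Clifford angles. So $\mu$ is critical unless it is supported on $\Gamma$, in which case it is regular.

For a Gaussian with center $\theta_0$ and width $\sigma>0$, we have $M^2=e^{-\sigma^2}(1+|\sin2\theta_0|)$. The cost therefore changes from exponential to size-independent at

$$\sigma^2=\ln(1+|\sin2\theta_0|).$$

In comparison, no distribution on Clifford angles matches the second moments at any width when $\sin2\theta_0\ne0$. For $\theta_0=0$, matching requires $\mathbb E\cos^2\theta\ge\mathbb E\cos\theta$, the condition of [6], which means $\sigma\ge1.10\ldots$

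**Shared angles.** Let all $k$ angles of a block equal one uniform angle $\theta$. For $k\le3$, averaging $\theta$ over the four Clifford angles is exact on $V$, so $\mu$ is not exterior. At Clifford angles,

$$|\sin(\theta_1+\theta_2)|\le1-\cos(\theta_1-\theta_2),$$

because the left side vanishes unless $\theta_1-\theta_2=\pm\pi/2$. Hence both of the following are witnesses:

$$1-\cos(\theta_1-\theta_2)+\sin(\theta_1+\theta_2),$$
$$1-\cos(\theta_1-\theta_2)-\sin(\theta_1+\theta_2)\sin(\theta_3+\theta_4).$$

On shared angles they equal $\sin2\theta$ and $-\sin^22\theta$. This gives the following costs at fixed $p,\gamma,N$ and small $\varepsilon$.

| Gates per uniform angle | Type | Worst-case dependence on $m$ |
|---|---|---|
| 1 | regular | none [5] |
| 2 or 3 | critical | $m^{\Theta(\ln(1/\varepsilon))}$ |
| 4 or more | exterior | $e^{\Theta(m)}$ |

By Theorems 1(b) and 3, polynomial training ends at exactly four gates even if the noise is restricted to weak local depolarizing noise.

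## 5 Discussions

Given a noise floor, Clifford training has polynomial cost at every fixed accuracy exactly when the block distribution has a Clifford 1-design. A 2-design is sufficient for size-independent cost, but it is not necessary. Untying the parameters, as in [5], can change the cost exponentially.

These results have three limitations. First, the exponent in Theorem 1(a) is large at realistic noise rates, so paired training establishes a scaling law and is not yet a practical protocol. Second, the lower bounds use specially built circuits, and do not show that a particular chemistry or optimization ansatz is hard. Third, they concern linear estimators trained on circuits with the target's layout. They do not restrict noise characterization by other experiments, such as truncated circuits.

It remains open whether the lower bounds hold under weak local noise for every critical or exterior distribution. The optimal dependence on $p$ for smooth regular distributions is also unknown.

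# Supplemental Material

## A Analysis of the Paired Training Method

Every $f\in V$ is determined by its Clifford values:

$$
f(\theta)=\sum_{s\in\Gamma}L_s(\theta)f(s),\qquad L_s(\theta)=\prod_{a=1}^k\frac{1+2\cos(\theta_a-s_a)}4,\qquad\sum_s|L_s(\theta)|\le3^k. \tag{1}
$$

It suffices to check this on $1$, $\cos$ and $\sin$.

Split $V=\mathbb R1\oplus V_0$, where $V_0$ consists of the functions of $\mu$-mean zero. This gives the Efron–Stein decomposition $f=\sum_{S\subseteq[m]}f_S$ of any $f\in V^{\otimes m}$, with $f_S\in V_0^{\otimes S}$ [10]. Different components are orthogonal for $\langle f,g\rangle=\mathbb E_\mu fg$. Below, $\|f\|^2=\langle f,f\rangle$, and $\|\pi\|_1$ is the sum of the absolute values of the entries of $\pi$.

### A.1 Correlated pairs of Clifford circuits

**Lemma 1.** *Suppose $\mu$ is not exterior. There are $\tau\in(0,1/2]$ and signed measures $\pi_t$ on $\Gamma^2$ such that $\|\pi_t\|_1^m\le e$ for $0\le t\le\tau$, and*

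$$
\sum_{\mathbf s,\mathbf s'}\pi_t^{\otimes m}(\mathbf s,\mathbf s')f(\mathbf s)g(\mathbf s')=\sum_St^{|S|}\langle f_S,g_S\rangle\qquad(f,g\in V^{\otimes m}). \tag{2}
$$

*For a constant $\tau_\mu>0$ depending only on $\mu$, one can take $\tau=\tau_\mu$ in the regular case and $\tau=\tau_\mu/m$ in the critical case.*

*Proof.* Identify $s\in\Gamma$ with the evaluation functional $f\mapsto f(s)$ on $V$. Since $\mu$ is not exterior, $\mathbb E_\mu$ lies in the convex hull of these functionals. It lies in the relative interior of some face, possibly the whole polytope. Let $\Gamma'$ be the set of points of $\Gamma$ in that face.

There is then a distribution $\nu$ with support exactly $\Gamma'$ and $\mathbb E_\nu=\mathbb E_\mu$ on $V$. Since faces of polytopes are exposed, there is also a witness $\ell_0$ whose zeros in $\Gamma$ are exactly $\Gamma'$.

By (1), there is a real matrix $\Delta$ on $\Gamma^2$ with

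$$
\sum_{s,s'}\Delta(s,s')f(s)g(s')=\operatorname{Cov}_\mu(f,g)\qquad(f,g\in V). \tag{3}
$$

Set $\pi_t=\nu\otimes\nu+t\Delta$. As a bilinear form, $\pi_t$ gives $1$ on $(1,1)$, gives $0$ between $1$ and $V_0$, and equals $t\langle\cdot,\cdot\rangle$ on $V_0$. Taking tensor powers proves (2).

In the critical case, take $\tau=1/(m(2+\|\Delta\|_1))$. Then $\|\pi_t\|_1\le1+1/m$, as required.

In the regular case, suppose $f\in V$ vanishes on $\Gamma'$. For large $u$, both $\ell_0$ and $f+u\ell_0$ are witnesses, and both have mean zero. By regularity they vanish $\mu$-almost surely, and hence so does $f$.

Therefore $\operatorname{Cov}_\mu(f,g)$ depends only on the restrictions of $f$ and $g$ to $\Gamma'$. Extending this bilinear form to all functions on $\Gamma'$, we can choose $\Delta$ in (3) to be supported on $\Gamma'\times\Gamma'$. Its entries sum to $\operatorname{Cov}_\mu(1,1)=0$. Since $\nu\otimes\nu$ is positive on $\Gamma'\times\Gamma'$, the measure $\pi_t$ is a probability distribution for all $t$ below a constant $\tau_\mu$. ∎

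### A.2 Extrapolation in the correlation

Noise makes the high-order terms of (2) small. The proof compares two product measures, in the manner of [11, Lemma 3.4].

**Lemma 2.** *For every neighbor $x=x_j$ and every $D$, we have $\sum_{|S|>D}\|x_S\|^2\le(1-p^k)^D$.*

*Proof.* Let $K$ be the Markov kernel that independently replaces each angle of a block by a uniform angle with probability $p$. The noise floor has exactly this effect on the averaged rotation channel. Hence $x=K^{\otimes m}\tilde x$, where $\tilde x$ is the output with the noise floor removed, and $|\tilde x|\le1$.

Put $q=p^k$ and write $K=(1-q)K'+qU$, where $U$ resamples the whole block and $K'$ is a Markov kernel. For $f\in V$, we have $\mathbb E_\mu Kf=\mathbb E_{\mu K}f$ and

$$
\operatorname{Var}_\mu(Kf)=(1-q)^2\operatorname{Var}_\mu(K'f)\le(1-q)^2\operatorname{Var}_{\mu K'}(f)\le(1-q)\operatorname{Var}_{\mu K}(f).
$$

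The first inequality is Jensen's, and the second follows from $\mu K\ge(1-q)\mu K'$.

Decompose $\tilde x=\sum_S\tilde x_S$ with respect to $\mu K$. Then $x_S=K^{\otimes S}\tilde x_S$, and tensoring the variance inequality gives $\|x_S\|^2\le(1-q)^{|S|}\,\mathbb E_{\mu K}\tilde x_S^2$. The claim follows because $\sum_S\mathbb E_{\mu K}\tilde x_S^2\le1$. ∎

We now apply Richardson extrapolation, as in [1], to the parameter $t$.

**Lemma 3.** *For $D\ge1$ and $0\le r\le D$, put $t_r=r\tau/D$ and $\alpha_r=\prod_{j\ne r}(1-t_j)/(t_r-t_j)$. Then $\Lambda:=\sum_r|\alpha_r|\le(2e/\tau)^D$. Moreover, $\varphi(d):=\sum_r\alpha_rt_r^d$ equals $1$ for $0\le d\le D$ and lies in $[0,1]$ for every integer $d>D$.*

*Proof.* We have $|\alpha_r|\le(D/\tau)^D/(r!(D-r)!)$. Summing gives $\Lambda\le(2D/\tau)^D/D!\le(2e/\tau)^D$.

The remainder of Lagrange interpolation of $t\mapsto1/(1-tz)$, evaluated at $t=1$, is

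$$
\sum_{d\ge0}(1-\varphi(d))z^d=\frac1{1-z}-\sum_r\frac{\alpha_r}{1-t_rz}=\frac{z^{D+1}}{1-z}\prod_r\frac{1-t_r}{1-t_rz}.
$$

The last product is a probability generating function. So the coefficients vanish up to degree $D$, and afterwards they are partial sums of a probability distribution. ∎

### A.3 Proof of the upper bounds in Theorem 1

Set $\eta=\varepsilon/(16\gamma^2)$, $D=\lceil2p^{-k}\ln(1/\eta)\rceil$, and $J=\lceil2e^2\Lambda^2\eta^{-2}\ln(12N^2)\rceil$.

**Algorithm 1 (paired training).** Repeat steps 1–3 independently $J$ times.

1. Draw $r$ with probability $|\alpha_r|/\Lambda$. For each block $i$, draw $(s_i,s_i')$ from $|\pi_{t_r}|/\|\pi_{t_r}\|_1$.
2. Set $W=\Lambda\,\|\pi_{t_r}\|_1^m\operatorname{sgn}(\alpha_r)\prod_i\operatorname{sgn}\pi_{t_r}(s_i,s_i')$.
3. Run one round at $\mathbf s$ and another at $\mathbf s'$, with outcome vectors $X$ and $X'$. Compute the Clifford label $y(\mathbf s')$.
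4. Let $\hat A$ and $\hat{\mathbf b}$ be the averages of $WXX'^{\top}$ and $Wy(\mathbf s')X$.
5. Choose a symmetric positive semidefinite matrix $\tilde A$ closest to $\hat A$ in the maximum-entry norm. Output a minimizer of $\mathbf c^\top\tilde A\mathbf c-2\hat{\mathbf b}^\top\mathbf c$ on $\|\mathbf c\|_1\le\gamma$.

Let $A_{jl}=\langle x_j,x_l\rangle$ and $b_j=\langle x_j,y\rangle$, so that $R(\mathbf c)=\mathbf c^\top A\mathbf c-2\mathbf b^\top\mathbf c+\|y\|^2$.

The two rounds are independent given their angles. By (2), each entry of $\hat A$ or $\hat{\mathbf b}$ therefore has expectation $\sum_S\varphi(|S|)\langle f_S,g_S\rangle$, where $f=x_j$ and $g$ is $x_l$ or $y$. By Lemmas 2 and 3 and Cauchy–Schwarz, its bias is at most

$$
\sum_{|S|>D}|\langle f_S,g_S\rangle|\le(1-p^k)^{D/2}\|g\|\le\eta .
$$

Only $f$ needs to be noisy here, so the bound also covers the ideal label.

Since $|W|\le e\Lambda$, Hoeffding's inequality and a union bound show that, with probability at least $2/3$, all $N^2+N$ entries are within $\eta$ of their expectations. They are then within $2\eta$ of $A$ and $\mathbf b$. As $A$ is positive semidefinite, the entries of $\tilde A$ are within $4\eta$ of those of $A$.

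The objective in step 5 thus differs from $R-\|y\|^2$ by at most $4\eta\gamma^2+4\eta\gamma\le\varepsilon/2$ on the whole ball. The excess error is at most $\varepsilon$.

The algorithm uses $2J$ rounds. Substituting $\tau$ from Lemma 1, and using $\ln(1/\eta)\le6\ln(\gamma/\varepsilon)$, gives the upper bounds in (a) and (b).

For (c), omit the extrapolation and sample from $\pi(s,s')=\mathbb E_\mu L_sL_{s'}$ in the same signed manner. By (1), the estimates are unbiased and $|W|\le9^{km}$. The same argument then applies. ∎

## B Lower Bounds for General Noise

### B.1 Reduction to hypothesis testing

We use a single ansatz. It prepares $km$ qubits in $|+\rangle$ and applies one $Z$ rotation to each. One further qubit stays in $|0\rangle$, and $O$ is $Z$ on this qubit. Thus $y=1$. The only neighbor is the circuit itself.

After the noise floor, a block is in the state

$$
\rho(\theta)=\bigotimes_{a=1}^k\tfrac12\big(I+(1-p)(\cos\theta_a\,X+\sin\theta_a\,Y)\big).
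$$

Given a Hermitian $B$ with $\|B\|\le1$, put $\ell(\theta)=\operatorname{tr}B\rho(\theta)$. Since $p\le1/2$, every element of $V$ whose coefficients have absolute sum at most $2^{-k}$ arises in this way. In particular, every witness does after a positive rescaling that is independent of $p$.

Measuring $\{(I\pm B)/2\}$ on each block gives independent signs $z_i$ with means $\ell_i=\ell(\theta_i)$. Let $G_\omega:\{\pm1\}^m\to[-1,1]$ be functions indexed by a random label $\omega$, and put $g_\omega(\boldsymbol\theta)=\mathbb E[G_\omega(\mathbf z)\mid\boldsymbol\theta]$.

**Lemma 4.** *Suppose that $\mathbb E_\mu g_\omega\ge0$ and $\mathbb E_\mu g_\omega^2\ge v$ for every $\omega$. Suppose also that $\mathbb E_\omega g_\omega(\mathbf s)^2\le\beta$ for every $\mathbf s\in\Gamma^m$. Then $T_\mu(m,1,\varepsilon)\ge1/\beta$ whenever $\varepsilon<(v/18)^2$.*

*Proof.* In noise model $\omega$, a final channel measures $\mathbf z$, resets the measured qubits, and flips the output qubit with probability $(2-G_\omega(\mathbf z))/8$. This channel does not depend on the angles, and it gives $x=(2+g_\omega)/4$. The null model uses $G=0$, so $x=1/2$.

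The optimal coefficient is $c^*=\mathbb Ex/\mathbb Ex^2$, which equals $2$ in the null model. In model $\omega$ it is positive and satisfies

$$
2-c^*=\frac{4\,\mathbb Eg_\omega+2\,\mathbb Eg_\omega^2}{4+4\,\mathbb Eg_\omega+\mathbb Eg_\omega^2}\ge\frac{2v}9 .
$$

In every model, the excess error is $(c-c^*)^2\,\mathbb Ex^2\ge(c-c^*)^2/4$. So no coefficient succeeds in both the null model and model $\omega$.

Let $P_0$ and $P_\omega$ be the laws of a successful learner's transcript. Their total variation distance is at least $1/3$, and Pinsker's inequality gives $\mathrm{KL}(P_0\|P_\omega)\ge2/9$.

A round at $\mathbf s$ contributes at most its $\chi^2$ divergence, which is $(x-\frac12)^2/(1-x^2)\le g_\omega(\mathbf s)^2/7$. By the chain rule,

$$
\frac29\le\frac17\sum_{t=1}^T\mathbb E_{P_0}\,g_\omega(\mathbf s^{(t)})^2 .
$$

The law $P_0$ does not depend on $\omega$. Averaging over $\omega$ gives $2/9\le T\beta/7$. ∎

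### B.2 Exterior distributions

Choose a witness with $\mathbb E_\mu\ell=-a<0$, and take the single function $G(\mathbf z)=\mathbf 1[\sum_iz_i\le-am/2]$.

Averaged over $\mu$, the signs are independent with mean $-a$. Hoeffding's inequality gives $\mathbb E_\mu g\ge1-e^{-a^2m/8}$, which is at least $1/2$ for large $m$. At a Clifford point every sign has nonnegative mean, so $g(\mathbf s)\le e^{-a^2m/8}$.

Lemma 4 with $v=1/4$ and $\beta=e^{-a^2m/4}$ proves the lower bound in Theorem 1(c). ∎

### B.3 Critical distributions

Choose a witness with $\mathbb E_\mu\ell=0$ and $\sigma^2:=\mathbb E_\mu\ell^2>0$. Under $\mu$ it fluctuates in both directions, while on Clifford angles it can only move upward. We build a function that responds to fluctuations and is switched off by an upward drift.

Consider a group of $2n$ blocks arranged in $n\ge2$ pairs. Independently and uniformly, the label $\omega$ chooses one *monitor* block from each pair and a sign $\omega_i$ for the other, the *signal* block. With $\sin^2\phi=1/n$, put

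$$
G_\omega(\mathbf z)=\mathbf 1\Big[\sum_{\text{monitor}}z_i\le0\Big]\,\sin\Big(\phi\sum_{\text{signal}}\omega_iz_i\Big).
$$

Then $g_\omega=uw$, where

$$
u=\Pr\Big[\sum_{\text{monitor}}z_i\le0\ \Big|\ \boldsymbol\theta\Big],\qquad w=\operatorname{Im}\prod_{\text{signal}}(\cos\phi+\mathrm i\,\omega_i\ell_i\sin\phi).
$$

*On the target distribution.* The factors $u$ and $w$ are independent. Averaged over $\mu$, the signs $z_i$ are fair, so $\mathbb Eu\ge1/2$. Also $\mathbb Ew=0$. Distinct monomials in the $\ell_i$ are orthogonal, and keeping the linear ones gives $\mathbb Ew^2\ge\sigma^2(1-1/n)^{n-1}\ge\sigma^2/e$. Hence

$$
\mathbb E_\mu g_\omega=0,\qquad\mathbb E_\mu g_\omega^2\ge\sigma^2/11. \tag{4}
$$

*At a Clifford point.* Here every $\ell_i$ lies in $[0,1]$. Let $r$ be their sum over the group. If $r=0$ then $w=0$, so assume $r>0$. For any choice of monitors, averaging over the signs gives

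$$
\mathbb E\,w^2=\sum_{|S|\text{ odd}}(\cos^2\phi)^{n-|S|}\prod_{i\in S}\ell_i^2\sin^2\phi\ \le\ \sum_{\text{signal}}\frac{\ell_i^2}n\ \le\ \frac rn ,
$$

where $S$ ranges over sets of signal blocks.

The sum of the $\ell_i$ over the random monitors has mean $r/2$ and variance at most $r/4$. By Chebyshev's inequality, it is below $r/4$ with probability at most $4/r$. Otherwise, Hoeffding's inequality gives $u^2\le e^{-r^2/(16n)}$. Therefore

$$
\mathbb E_\omega g_\omega(\mathbf s)^2\le\frac rn\Big(\frac4r+e^{-r^2/(16n)}\Big)\le\frac4n+\frac2{\sqrt n}\le\frac6{\sqrt n}. \tag{5}
$$

Now multiply $d$ such functions on disjoint groups, with independent labels and $n=\lfloor m/(2d)\rfloor$. By (4) and (5), Lemma 4 applies with $v=(\sigma^2/11)^d$ and $\beta=(6/\sqrt n)^d$.

Take the largest $d$ with $\varepsilon<(v/18)^2$. For small $\varepsilon$, this $d$ is at least a constant multiple of $\ln(1/\varepsilon)$. For large $m$ we have $n/36\ge\sqrt m$, so $T_\mu\ge m^{d/4}$. This proves the lower bound in Theorem 1(b). ∎

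### B.4 Proof of Proposition 2

Take $B=(X+Y)/\sqrt2$ and $G=z_1\cdots z_d$, with $0\le d\le m$. Then

$$g=(1-p)^d\prod_{i\le d}\cos(\theta_i-\pi/4).$$

Lemma 4 applies with $v=(1-p)^{2d}$ and $\beta=2^{-d}$. Hence $T_\mu\ge2^d$ whenever $324\varepsilon<(1-p)^{4d}$.

For $p=0$, take $d=m$. For $0<p\le1/2$, use $1-p\ge e^{-2p}$ and take the largest $d\le m$ strictly below $\ln(1/(324\varepsilon))/(8p)$. The claim follows since $(\ln2)/8>1/12$. ∎

## C Lower Bound for Local Depolarizing Noise

The target circuit is a classical memory protected by von Neumann's randomly wired majority gates [12]. The fact that noisy Clifford circuits cannot maintain a memory, even with fresh qubits, is due to Nelson, Rajakumar and Gullans [13]. We need an explicit decay rate that also covers all used ancillas, and Lemma 6 proves one for our layout.

Write $q=\mathbb E\sin^22\theta>0$ and $\alpha=1/100$. We use four rotations from each block. All unused rotations act on an isolated spare qubit, which we ignore.

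### C.1 A majority gate from four shared rotations

For qubits $a,b$ and a fresh qubit $u$, consider

$$
\exp\!\big(-\tfrac{i\theta}2X_u(I-Z_a)(I-Z_b)\big).
$$

This is a product of four commuting rotations with angle $\theta$, about $X_u$, $-X_uZ_a$, $-X_uZ_b$ and $X_uZ_aZ_b$. Each is a Clifford conjugate of $R_Z(\theta)$, so the product uses one block. On basis states it does nothing unless $a=b=1$, in which case it flips $u$ with average probability $q$.

Afterwards we use $u$ only as a control. In the noiseless circuit we may therefore regard it as a measured random bit, denoted $\operatorname{coin}(a,b)$.

Start from $z=0$ and repeat the following update $r$ times, with fresh blocks and ancillas:

$$z\leftarrow z\oplus\operatorname{coin}(\operatorname{coin}(a,b),\neg z).$$

If $ab=0$, then $z$ stays $0$. If $ab=1$, then $z$ moves from $0$ to $1$ with probability $q^2$ per step and never returns. So $z=ab$ except with probability at most $(1-q^2)^r$. Fix $r$ so that this is at most $\alpha^2/2$.

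A *gadget* uses this procedure to compute $\operatorname{maj}(a,b,c)=a\oplus(a\oplus b)(a\oplus c)$ into a qubit. It then copies that qubit by CNOT gates onto six fresh outputs. The copied qubit never interacts again, so the reduced state of the outputs is diagonal for every pattern of Pauli errors. Averaged over its angles and noise, a gadget is thus a classical channel, and different gadgets act independently.

Let the constant $G$ bound the number of qubits, blocks and noise locations in a gadget, counting one identity gate on each output. If $Gp\le\alpha^2/2$, all outputs equal the majority of the inputs except with probability at most $\alpha^2$.

### C.2 The target circuit remembers

The ansatz begins with an identity gate on a *source* qubit. This is the gate whose noise rate is $p$ or $2p$. The source is copied to $3w_1$ wires, and $H$ layers of gadgets follow. Layer $t$ has $w_t=\min(2^{t-1}w_1,w)$ gadgets.

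The widths are chosen as follows. The constant $w_1$ satisfies $\sum_{j\ge0}2^{-\alpha2^jw_1}\le10^{-4}$. The width $w=O(\ln H)$ is the least number of the form $2^jw_1$ with $H2^{-\alpha w}\le10^{-4}$.

Each gadget passes on six outputs if the width doubles, and three otherwise. A matching assigns the incoming wires of each layer to its gadget inputs. Every layer ends with an identity gate on all qubits used so far. The observable is $Z$ on one output of the last layer.

Let $x^0$ and $x^1$ be the noisy expectation values when the source, just after its first noise location, is set to $0$ and $1$ respectively.

**Lemma 5.** *For all $p$ below a constant $p_0\le0.005$ that is independent of $H$, the matchings can be chosen so that each of $\mathbb E|x^0-1|$, $\mathbb E|x^1+1|$ and $\mathbb E|y-1|$ is at most $0.01$.*

*Proof.* Choose the matchings independently and uniformly. Call a wire *wrong* if it differs from the source bit, and call a gadget *bad* if it has a wrong output. Choose $p_0$ so that $Gp_0\le\alpha^2/2$ and the initial copying is faultless except with probability $10^{-4}$.

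Suppose at most a fraction $\alpha$ of the wires entering layer $t$ are wrong. Any $2j$ specified inputs are then all wrong with probability at most $\alpha^{2j}$. A bad gadget either has two wrong inputs or fails internally. So any $n$ specified gadgets are all bad with probability at most

$$\sum_j\binom nj(3\alpha^2)^j(\alpha^2)^{n-j}=(4\alpha^2)^n .$$

With $n=\lceil\alpha w_t\rceil$, the probability of at least $n$ bad gadgets is at most

$$\binom{w_t}n(4\alpha^2)^n\le(4e\alpha)^n\le2^{-\alpha w_t}.$$

Outside this event, at most a fraction $\alpha$ of the outgoing wires are wrong.

By induction, the measured output is wrong with probability at most $10^{-4}+\sum_t2^{-\alpha w_t}+4\alpha^2\le7\cdot10^{-4}$. This holds for both noisy experiments and for the noiseless one. Some choice of matchings therefore makes the sum of the three error probabilities at most $0.005$. Each expectation in the lemma is twice one of these probabilities. ∎

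Suppose instead that all rotations share one angle that is almost surely non-Clifford. Choose $q>0$ with $\Pr[\sin^22\theta<q]\le10^{-4}$, and apply the same argument conditionally on $\theta$. This adds at most $10^{-4}$ to each error probability before the matchings are fixed, so Lemma 5 still holds.

### C.3 Every training circuit forgets

**Lemma 6.** *Replace the gates of the ansatz by arbitrary Clifford gates on the same qubits, except for at most $pH/8$ rotations with arbitrary angles. Let $\rho$ and $\rho'$ be the output states in the two noise models. For fixed $p$ and large $H$, we have $\|\rho-\rho'\|_1\le e^{-pH/4}$.*

*Proof.* First suppose all gates are Clifford. Propagate an output Pauli operator $Q$ backward. It remains a multiple of a single Pauli operator, and is damped at each noise location where it acts nontrivially.

The quantity $\operatorname{tr}Q(\rho-\rho')$ vanishes unless this trajectory acts nontrivially at the first noise location. In that case, let $n(Q)$ count the end-of-layer identity gates on which it acts nontrivially, so that $|\operatorname{tr}Q(\rho-\rho')|\le(1-p)^{n(Q)}$. There are two lower bounds on $n(Q)$.

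- We have $n(Q)\ge H$. Otherwise the trajectory would be trivial on all used qubits at the end of some layer, and hence on those qubits at all earlier times.
- Let $t(j)$ be the last layer in which qubit $j$ belongs to a gadget, with $t(j)=1$ for the source. After that layer only single-qubit gates act on $j$. So $n(Q)\ge\sum_{j\in\operatorname{supp}Q}(H-t(j))$.

At most $2Gw$ qubits have any given value of $t(j)$. Averaging the two bounds and expanding in the Pauli basis gives

$$
\|\rho-\rho'\|_1\le\sum_Q|\operatorname{tr}Q(\rho-\rho')|\le(1-p)^{H/2}\prod_j\Big(1+3(1-p)^{(H-t(j))/2}\Big)\le e^{-pH/2+12Gw/p}.
$$

The last step uses $1-\sqrt{1-p}\ge p/2$.

By (1), a rotation channel with an arbitrary angle is a combination of Clifford rotation channels whose coefficients have absolute sum at most $3$. The permitted non-Clifford rotations therefore multiply the bound by at most $3^{pH/8}\le e^{0.14pH}$. The claim follows since $w=O(\ln H)$. ∎

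### C.4 Proof of Theorem 3

Put $u=(x^0-x^1)/2$ and $v=(x^0+x^1)/2$. If the first noise rate is $1-\lambda$, the noisy output is $x_\lambda=\lambda u+v$. The two models have $\lambda=1-p$ and $\lambda=1-2p$, both in $[0.99,1]$.

On this interval, Lemma 5 gives $\mathbb E|x_\lambda-1|\le0.03$ and $\mathbb E|u-1|\le0.01$. Using $ab\ge a+b-1$ for $a,b\le1$, we obtain

$$
\mathbb E[x_\lambda y]\ge0.96,\qquad\mathbb E[x_\lambda u]\ge0.96,\qquad0.94\le\mathbb E[x_\lambda^2]\le1 .
$$

The optimal coefficient $c^*(\lambda)=\mathbb E[x_\lambda y]/\mathbb E[x_\lambda^2]$ therefore lies in $[0,2]$, and

$$
\frac{dc^*}{d\lambda}=\frac{\mathbb E[uy]\,\mathbb E[x_\lambda^2]-2\,\mathbb E[x_\lambda y]\,\mathbb E[x_\lambda u]}{(\mathbb E[x_\lambda^2])^2}\le1-2(0.96)^2<-0.8 .
$$

The two optimal coefficients thus differ by at least $0.8p$. An excess error of at most $p^2/10$ forces $|c-c^*|\le p/\sqrt{9.4}<0.4p$. A successful learner therefore identifies the noise model with probability at least $2/3$, and its final states in the two models differ by at least $2/3$ in trace norm.

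By Lemma 6, each round increases this distance by at most $e^{-pH/4}$. This also holds when circuits are chosen adaptively and earlier output states are stored. Hence $T\ge\frac23e^{pH/4}$.

Finally, the ansatz uses at most $GwH$ blocks, and $w=O(\ln H)$. We may therefore take $H=\Omega(m/\ln m)$ and place the remaining blocks on the spare qubit. Choosing $\kappa$ small enough gives all the claims. ∎
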